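# The number of weighted fits needed to recover class probabilities from a truncated logistic loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

Truncating the logistic loss at a level $t$ limits the effect of outliers, but it erases part of the conditional class probabilities. Park & Liu (2011) recover them by refitting with different class weights. We determine, up to absolute constants, how many such fits are needed for $k$ classes, the truncated multinomial logistic loss, and total variation error $\varepsilon\le 1/300$. Each fit is taken to be a population minimizer, the same weights serve all covariate values, and the estimate at a point uses only the fitted values there. The required number has order $k/\varepsilon$ for $t\le 2\log 2$, order $k\log(1/\varepsilon)/t$ for $2\log 2+1\le t\le\log(1/\varepsilon)$, and order $1+ke^{-t}/\varepsilon$ for larger $t$. We also find the order in the transition just above $2\log 2$. An explicit scheme attains the bound uniformly over positive probability vectors. The lower bound holds for the mean error under a suitable distribution, even if the weights are chosen with knowledge of that distribution.

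**Key words and phrases**

Bracketing; lower bound; multicategory classification; probability estimation; truncation

## 1. INTRODUCTION

The robust penalized logistic regression of Park & Liu (2011) caps the logistic loss at a level $t$. Their Theorem 2 describes the cost of doing so. The population minimizer equals the logit inside a window and is infinite outside it, and the window closes when $t$ falls to $2\log 2$.

They propose two remedies based on class weights. Scheme 2 moves the window by refitting with several weights. Scheme 3 brackets the probability between weights at which the predicted label changes. They also suggest a multicategory extension along the lines of Zhu & Hastie (2005).

Each new weight requires another non-convex fit, so it is natural to ask how few will do. In this article we answer this question at the population level, up to absolute constants, jointly in the number of classes, the truncation level and the accuracy. For two classes, Scheme 3 has the optimal order at the recommended level $t=2\log 2$, and the window-moving idea of Scheme 2 gives the optimal order at every fixed higher level.

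With many classes a new difficulty appears. Classes of similar probability can crowd the others out of a fit, so the window between two groups of classes may close even when $t>2\log 2$. Our scheme avoids this by using windows only inside small groups and brackets between groups. Matching lower bounds show that no other choice of weights, and no other way of combining the fits, improves its order.

Section 2 formulates the problem and Section 3 reviews related work. Section 4 describes the population minimizer and states the bounds. Section 5 constructs the scheme, and Section 6 discusses the scope of the results. All proofs are in the Appendix.

## 2. WEIGHTED FITS WITH THE TRUNCATED LOSS

Let $Y\in\{1,\dots,k\}$ and $p_i(x)=\Pr(Y=i\mid X=x)$. Write $\Delta$ for the probability simplex and $\Delta^\circ$ for its strictly positive vectors. For a vector $r$, put $r(A)=\sum_{i\in A}r_i$. The total variation distance is $\mathrm{TV}(p,p')=\frac12\sum_i|p_i-p_i'|$.

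A *weight vector* is a nonzero $\pi\in[0,\infty)^k$. The weighted truncated risk of a function $q(x)\in\Delta$ is

$$E\big[\pi_Y\min\{t,-\log q_Y(X)\}\big]. \tag{1}$$

For $k=2$ this is the weighted loss of Park & Liu (2011), with $f=\log(q_1/q_2)$. Zero coordinates of $q$ correspond to infinite values of $f$.

The risk (1) can be minimized separately at each $x$. Define

$$C_r(q)=\sum_i r_i\min\{t,-\log q_i\},$$

and let $\mathcal M(r)$ be the set of its minimizers over $\Delta$. This set does not change when $r$ is rescaled. A *fit* with weight $\pi$, at a point with probability vector $p$, is a member of $\mathcal M(\pi p)$, where the product is coordinatewise.

A *scheme with $m$ fits* consists of weight vectors $\pi^1,\dots,\pi^m$ and a measurable rule that maps the $m$ fits to an estimate $\hat p\in\Delta$. Its *error* at $p$ is the largest value of $\mathrm{TV}(\hat p,p)$ over the possible choices of minimizers. The weights cannot depend on $p$, because one fitted function serves all values of $x$.

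The truncation level enters through the function

$$H(u)=\log(1+1/u)+\frac{\log(1+u)}{u},\qquad u>0,$$

which is $H_1$ of Park & Liu (2011) written in terms of the odds. We have $H'(u)=-u^{-2}\log(1+u)<0$ and $H(1)=2\log 2$. For $t>2\log 2$, let $\tau\in(0,1)$ solve $H(\tau)=t$. For $t\le 2\log 2$, let $\tau=1$. Put $w=\log(1/\tau)$.

For $t\ge 2\log 2$ we have $t=w+(1+1/\tau)\log(1+\tau)$ and $dt/dw=\log(1+\tau)/\tau\in[\log 2,1]$. Hence

$$t-2\log 2\le w\le\frac{t-2\log 2}{\log 2},\qquad e^{1-t}\le\tau\le 4e^{-t}. \tag{2}$$

## 3. LITERATURE ON PROBABILITY ESTIMATION BY WEIGHTED CLASSIFIERS

Langford & Zadrozny (2005) and Wang, Shen & Liu (2008) estimate a binary probability from the labels predicted under many weights. Wu, Zhang & Liu (2010) extend this to $k$ classes using a grid on the simplex of weights. For fixed $k$, a grid of mesh $\varepsilon$ has order $\varepsilon^{-(k-1)}$ points. Wang, Zhang & Wu (2019) instead bracket all pairs of classes. Zeng & Zhang (2023) give baseline and one-versus-rest schemes whose cost is linear in $k$ for a fixed grid. These methods use predicted labels only. We know of no earlier lower bound on the number of fits, or of an analysis of how that number depends on the truncation level.

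Several of our tools have precedents. Recursion over a tree of classes is used in conditional probability trees (Beygelzimer et al., 2009), which compare sums of class probabilities. A weighted fit does not directly reveal such sums, so our recursion works with maxima. Keeping the largest probabilities and renormalizing, as in Theorem 1, also arises in sparse decoding for language models (Noarov et al., 2025). Our count of near ties is in the spirit of the isolation lemma (Mulmuley, Vazirani & Vazirani, 1987) and the random shifts of Miller, Peng & Xu (2013). The passage to mean error is the coordinatewise argument of Assouad (1983).

## 4. THE NUMBER OF WEIGHTED FITS

### 4.1. The Population Minimizer

We say that a fit *retains* the classes in its support. The following result is a $k$-class counterpart of Theorem 2 of Park & Liu (2011).

**Theorem 1.** *Let $r\ge0$ be nonzero, and let $q\in\mathcal M(r)$ have support $S$.*

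*(a) For $i\in S$, $q_i=r_i/r(S)$ and $q_i>e^{-t}$.*

*(b) For $i\in S$ and $l\notin S$, $r_i\ge r_l$.*

*(c) For $i\in S$, $r_i\ge\tau\, r(S\setminus\{i\})$. For $l\notin S$, $r_l\le\tau\, r(S)$. If $t<2\log 2$, then $S$ has one element.*

*(d) If $0\le r'\le r$, and $r'$ differs from $r$ only on classes retained by no member of $\mathcal M(r)$, then $\mathcal M(r')=\mathcal M(r)$.*

Thus a fit reports exact ratios among a few leading classes and only upper bounds for the others. For example, $t=3\log 2$ gives $\tau\approx0.407$. With two classes and equal weights, $p_1$ is revealed between about $0.289$ and $0.711$, a slightly wider interval than the one listed by Park & Liu.

At the same level $t$, take $r=(1,1,1,u,u,u)$. For every $u<1$, parts (b) and (c) force $S=\{1,2,3\}$. For every $u>1$ they force $S=\{4,5,6\}$. The window between the two triples has closed, so Scheme 2 cannot simply be applied to groups of classes.

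### 4.2. Matching Upper and Lower Bounds

Define

$$F=\frac{\log(2+w/\varepsilon)}{w+\varepsilon},\qquad 
\Psi=\begin{cases}kF,&\varepsilon\le\tau,\\[2pt] 1+k\tau/\varepsilon,&\varepsilon>\tau.\end{cases}$$

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following hold for all $k\ge2$, $t>0$ and $0<\varepsilon\le1/300$.*

*(a) The scheme of Section 5 uses at most $C\Psi$ fits and has error at most $\varepsilon$ at every $p\in\Delta^\circ$.*

*(b) If $m<c\Psi$, there is a distribution on $\Delta^\circ$ under which every scheme with $m$ fits has mean error greater than $\varepsilon$.*

*(c) If $m<c\Psi$, every scheme with $m$ fits has $|\hat p_1-p_1|>\varepsilon$ at some $p\in\Delta^\circ$, for some choice of minimizers.*

By (2), the order of $\Psi$ is as follows.

| Truncation level | Order of the number of fits |
|---|---|
| $t\le 2\log 2+\varepsilon$ | $k/\varepsilon$ |
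| $t=2\log 2+u$, with $\varepsilon\le u\le1$ | $(k/u)\log(2u/\varepsilon)$ |
| $2\log 2+1\le t\le\log(1/\varepsilon)$ | $k\log(1/\varepsilon)/t$ |
| $t\ge\log(1/\varepsilon)$ | $1+ke^{-t}/\varepsilon$ |

There are two transitions. Raising $t$ by any fixed amount above $2\log 2$ changes the dependence on $1/\varepsilon$ from linear to logarithmic. The number of fits per class, however, stays bounded away from zero until $t$ passes $\log(1/\varepsilon)$. This is so even though a single fit can then retain order $1/\varepsilon$ classes.

In part (b) the distribution is chosen before the scheme. Randomizing the weights, or adapting them to the distribution of $p(X)$, therefore does not improve the order. Part (c) shows that, in the worst case, one prespecified class probability is as costly as all of them.

### 4.3. Comparison with Binary Schemes

For $t<2\log 2$, a fit is just a class maximizing $\pi_ip_i$. The first row of the table thus applies to any weighted multicategory classifier that returns only its Bayes label.

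To compare with the binary methods of Section 3, consider schemes that observe the signs of $m$ fixed affine functions of $p$. Such schemes may merge classes. A one-versus-rest scheme observes signs of the form $p_i-\theta$, and a pairwise scheme observes signs of the form $p_i-\theta p_l$ with $\theta>0$.

**Theorem 3.** *Let $k\ge4$ and $\varepsilon\le1/300$. A scheme based on $m$ such signs, with error at most $\varepsilon$ throughout $\Delta^\circ$, has $m\ge(k-1)/(4e\varepsilon)$. A one-versus-rest scheme has $m\ge ck(\log k)/\varepsilon$, and a pairwise scheme has $m\ge ck^2/\varepsilon$, where $c>0$ is absolute.*

Under this uniform criterion, our $O(k/\varepsilon)$ fits improve on both kinds of binary scheme, whatever grids they use. No scheme based on binary labels has a better order.

## 5. AN OPTIMAL SCHEME

For a set $V$ of classes, let $M(V)=\max_{i\in V}p_i$. We construct a vector $z=(z_i)_{i\in V}$ satisfying

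$$0\le M(V)z_i\le p_i\qquad(i\in V), \tag{3}$$

and call $d(V)=p(V)-M(V)\sum_{i\in V}z_i$ its *deficit*. Weights that are not mentioned are zero. If several fits supply the same ratio, we use the first.

### 5.1. Estimation Within Groups

Put $B=\lceil1+w/\varepsilon\rceil$ if $\varepsilon<4\tau$, and $B=\lfloor1/(4\tau)\rfloor$ otherwise. Partition the classes into $\lceil k/B\rceil$ groups of size at most $B$. For a group with one class, set $z=1$. Treat every other group $V$ as follows.

**Step 1A ($\varepsilon<4\tau$).** Let $\eta=\varepsilon/4$ and $a=(1+\eta)/\tau$. Define $x_0=0$ and $x_{j+1}=ax_j+\eta/B$, and let $J$ be the first index with $x_J\ge1$. For each $i\in V$ and $1\le j\le J$, fit with weight $1$ on $i$ and weight $x_j$ on $V\setminus\{i\}$.

- If one of the fits for $i$ retains $i$ together with another class, set $z_i=\min\{1,\;x_jq_i/\max_{l\ne i}q_l\}$.
- Otherwise, let $j$ be the largest index whose fit has support $\{i\}$, with $j=0$ if there is none. Set $z_i=\min\{1,x_j/\tau\}$.

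**Step 1B ($\varepsilon\ge4\tau$).** Let $b=\lfloor\varepsilon/(4\tau)\rfloor$, and split $V$ into $J=\lceil|V|/b\rceil$ blocks of size at most $b$. For each block $T$, fit once with weight $J$ on $T$ and weight $1$ on $V\setminus T$. For $i\in T$, set

$$z_i=\frac{q_i/\pi_i}{\max_{l\in V}q_l/\pi_l}.$$

### 5.2. Estimation Between Groups

**Step 2.** Join the groups in rounds $g=1,2,\dots$ until one remains. In each round, pair the current groups in a fixed way, leaving at most one unpaired. For a pair $L,R$ in round $g$, put

$$\eta_g=\frac{\varepsilon}{4g^2},\qquad \Gamma=1+2^{g-1}B\tau,\qquad x_j=\min\Big\{1,\frac{(1+\eta_g)^j-1}{\Gamma}\Big\}.$$

Let $J$ be the first index with $x_J=1$. For $1\le j\le J$, fit with weight $1$ on one group and $x_j$ on the other, in both orders. The fit with equal weights is computed only once.

- If some fit retains classes from both groups, compute $M(L)/M(R)$ as the ratio of the largest values of $q_l/\pi_l$ in the two groups. Set $u_L=M(L)/M(L\cup R)$ and $u_R=M(R)/M(L\cup R)$.
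- Otherwise, name the groups so that the fit with equal weights is supported in $R$. Among the fits with weight $1$ on $L$ and $x_j$ on $R$, let $j$ be the largest index whose fit is supported in $L$, with $j=0$ if there is none. Set $u_L=x_j$ and $u_R=1$.

Assign the vector $(u_Lz^L,u_Rz^R)$ to $L\cup R$, where $z^L$ and $z^R$ are the vectors already constructed.

**Step 3.** From the final vector $z$, return $\hat p=z/\sum_i z_i$.

All weights are fixed in advance. The formulas also tolerate small errors in the fits.

**Corollary 1.** *Suppose $p(X)\in\Delta^\circ$ almost surely. For each weight vector of the scheme, take a sequence of estimators whose expected risk (1) tends to its infimum over all measurable functions. Set their coordinates below $e^{-t}/2$ to zero and apply Steps 1–3, returning a fixed vector if a formula is undefined. Then $\limsup E\,\mathrm{TV}\{\hat p(X),p(X)\}\le\varepsilon$.*

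## 6. DISCUSSION

Theorem 2 quantifies a trade-off between the bound $t$ on the loss of an outlier and the number of fits needed to recover class probabilities. For fixed $k$ and small $\varepsilon$, the level $t=3\log 2$ requires exponentially fewer fits than $t=2\log 2$.

The results have three limits. First, they concern population minimizers. Corollary 1 gives no finite-sample rate, and a penalized fit may carry information that its population limit has lost. Second, Theorem 2 concerns reweighting of the multinomial loss (1). For $t>2\log 2$, its lower bounds do not cover schemes that merge or randomize labels, or the different multicategory loss of Wu & Liu (2007). Third, we count fits without regard to their size, and we have not optimized the constants.

## APPENDIX

Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

**Proof of Theorem 1.** For a nonempty set $T\subseteq\{i:r_i>0\}$, let $q^T$ be $r$ restricted to $T$ and normalized. Define

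$$G(T)=\sum_{i\in T}r_i\log\frac{r(T)}{r_i}+t\,r(T^c),$$

so that $C_r(q^T)\le G(T)$.

Given a minimizer $q$, let $S_0=\{i:r_i>0,\ q_i>e^{-t}\}$. This set is nonempty, because a point mass on a class with $r_i>0$ costs less than $t\sum_l r_l$. Gibbs' inequality gives $C_r(q)\ge G(S_0)$, with equality only if $q=q^{S_0}$. Hence $q=q^{S_0}$, $S=S_0$, and $S$ minimizes $G$. This proves (a).

If $i\in S$, $l\notin S$ and $r_l>r_i$, exchanging $q_i$ and $q_l$ changes the cost by $(r_i-r_l)(t+\log q_i)<0$. This proves (b).

For $i\notin T$ with $r_i>0$, direct calculation gives

$$G(T\cup\{i\})-G(T)=r_i\big[H\{r_i/r(T)\}-t\big].$$

Taking $T=S\setminus\{i\}$ proves the first inequality in (c), which is trivial if $T$ is empty. Taking $T=S$ proves the second when $t>2\log 2$. When $t\le2\log 2$, the second follows from (b). If $|S|\ge2$, the smallest retained class has $r_i/r(S\setminus\{i\})\le1$, so $t\ge H(1)=2\log 2$. This completes (c).

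For (d), put $D=t\sum_i(r_i-r_i')$. For $q\in\mathcal M(r)$ and any $q'\in\Delta$,

$$C_{r'}(q')\ge C_r(q')-D\ge C_r(q)-D=C_{r'}(q).$$

Thus $q\in\mathcal M(r')$. If $q'\in\mathcal M(r')$, equality holds throughout, so $q'\in\mathcal M(r)$. ∎

Parts (b) and (c) imply the following fact, used below:

$$r_i<\tau\max_l r_l\quad\Longrightarrow\quad\text{no member of }\mathcal M(r)\text{ retains }i. \tag{4}$$

**Proof of Theorem 2(a).** We first show that Step 1 satisfies (3) with $d(V)\le\varepsilon p(V)/2$.

*Step 1A.* Put $\rho=p_i/M(V\setminus\{i\})$, so that $p_i/M(V)=\min(1,\rho)$. By Theorem 1, fit $j$ has three possible outcomes.

- If it retains $i$ and another class, it retains a largest class of $V\setminus\{i\}$. Then $z_i=\min(1,\rho)$.
- If its support is $\{i\}$, then $\rho\ge x_j/\tau$.
- If it omits $i$, then $\rho\le x_j$.

Suppose the first outcome never occurs. Then $z_i\le\min(1,\rho)$, with equality if $z_i=1$. If $z_i<1$, the chosen index has $j<J$ and fit $j+1$ omits $i$. Therefore $\rho\le x_{j+1}=(1+\eta)z_i+\eta/B$. In every case,

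$$0\le p_i-M(V)z_i\le\eta\{p_i+M(V)/B\}.$$

Summing over $V$ gives $d(V)\le2\eta p(V)=\varepsilon p(V)/2$.

*Step 1B.* Let $r=\pi p$ for the fit of block $T$. Since $Jb\le|V|+b\le2B$,

$$\tau r(V)\le\tau(Jb+|V|)M(V)\le\tfrac34M(V).$$

By Theorem 1(c), every class with $p_i=M(V)$ is retained. Hence $z_i=p_i/M(V)$ for retained $i\in T$. An omitted $i\in T$ has $z_i=0$ and $Jp_i\le\tau\{Jp(T)+p(V)\}$. Consequently

$$d(V)\le\sum_T b\tau\{p(T)+p(V)/J\}=2b\tau p(V)\le\varepsilon p(V)/2.$$

*Step 2.* Put $V=L\cup R$ and $\theta_A=u_AM(V)/M(A)$ for $A\in\{L,R\}$. If both $\theta_A$ lie in $[0,1]$, then (3) is preserved and

$$d(V)\le d(L)+d(R)+(1-\theta_L)p(L)+(1-\theta_R)p(R).$$

If some fit retains classes from both groups, Theorem 1(a,b) shows that the computed ratio is exact. Then $\theta_L=\theta_R=1$.

Otherwise $M(R)=M(V)$, so $\theta_R=1$. The choice of $j$ gives $M(L)\ge x_jM(R)$, so $\theta_L\le1$. Moreover, $j<J$ and fit $j+1$ is supported in $R$. Theorem 1(b,c) and $|L|\le2^{g-1}B$ give

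$$M(L)\le x_{j+1}M(R),\qquad p(L)\le|L|\tau x_{j+1}p(R)\le\Gamma x_{j+1}p(R).$$

Since $x_{j+1}-x_j\le\eta_g(x_j+1/\Gamma)$,

$$(1-\theta_L)p(L)\le\Big(1-\frac{x_j}{x_{j+1}}\Big)p(L)\le\eta_g\Big(1+\frac1{\Gamma x_{j+1}}\Big)p(L)\le\eta_g\,p(V).$$

The sets joined in one round are disjoint. The final deficit is therefore at most $\varepsilon/2+\sum_g\eta_g\le\varepsilon$.

*Step 3.* Let $M=\max_ip_i$. By (3), $M\sum_iz_i\le1$, so $\hat p_i\ge Mz_i$. Hence

$$\mathrm{TV}(\hat p,p)=\sum_i(p_i-\hat p_i)_+\le\sum_i(p_i-Mz_i)\le\varepsilon.$$

*Number of fits.* Step 2 is empty if $k\le B$. Otherwise round $g$ has at most $4k/(2^gB)$ pairs. Each pair uses at most

$$2\Big\lceil\frac{\log(1+\Gamma)}{\log(1+\eta_g)}\Big\rceil\le\frac{Cg^2\{g+\log(2+B\tau)\}}{\varepsilon}$$

fits. Summing over $g$, Step 2 uses at most

$$\frac{Ck\log(2+B\tau)}{B\varepsilon} \tag{5}$$

fits.

Suppose $\varepsilon\ge4\tau$. Step 1B uses at most $1+Ck/b$ fits, and (5) is at most $Ck\tau/\varepsilon$. The total is at most $C\Psi$.

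Suppose $\varepsilon<4\tau$. In Step 1A, $x_j=(\eta/B)(a^j-1)/(a-1)$. We use $a-1\le a\log a$, $(w+\varepsilon)/5\le\log a\le w+\varepsilon$ and $B\le2+w/\varepsilon$. These give

$$J\le2+\frac{\log\{1+B(\log a)/\eta\}}{\log a}\le2+20F.$$

Also $B\varepsilon\ge w+\varepsilon$, so (5) is at most $CkF$. The total is at most $Ck(1+F)$.

If $\varepsilon\le\tau$, then $F\ge(\log 2)/2$. This is immediate for $w\le1$, and follows from $\log(w/\varepsilon)\ge w$ for $w>1$. If $\tau<\varepsilon<4\tau$, then $w>1$ and $2+w/\varepsilon\le e^{2w}$, so $F\le2$, while $k\le4k\tau/\varepsilon$. In both cases the total is at most $C\Psi$. ∎

**Preparation for the lower bounds.** Put $n=k-1$. We use probability vectors

$$p=\frac{y}{n+\Sigma},\qquad y=(n,y_2,\dots,y_k),\qquad 0<y_i\le1,\qquad \Sigma=\sum_{i\ge2}y_i.$$

Then $p_1\ge1/2$ and $\mathcal M(\pi p)=\mathcal M(\pi y)$. Select the lexicographically first member of each set $\mathcal M$. The estimate $\hat p$ then depends on $p$ only through these sets.

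Define $\hat y_i=\min\{1,n\hat p_i/\hat p_1\}$, with $\hat y_i=1$ if $\hat p_1=0$. We claim that

$$\sum_{i\ge2}|\hat y_i-y_i|\le8n\,\mathrm{TV}(\hat p,p). \tag{6}$$

If $\mathrm{TV}>1/4$, this holds because the left side is at most $n$. Otherwise $\hat p_1\ge1/4$, and (6) follows by summing

$$\Big|\frac{\hat p_i}{\hat p_1}-\frac{p_i}{p_1}\Big|\le4|\hat p_i-p_i|+4\,\frac{p_i}{p_1}\,|\hat p_1-p_1|.$$

We also use the fact that

$$\text{lowering }\Sigma\text{ by }n\zeta\text{ raises }p_1\text{ by at least }\zeta/4. \tag{7}$$

**Lemma 1.** *Let $m\ge1$ and $\mu=\max(1,m/n)$. There is a distribution on $\Delta^\circ$ under which every scheme with $m$ fits has mean error at least $e^{-32(\mu w+1)}/(80\mu)$. The same bound holds for its worst-case error in $p_1$.*

*Proof.* Put $\eta=1/\mu$, $\gamma=w+\eta$ and $\Lambda=32\mu\gamma=32(\mu w+1)$. Let $y_i=e^{-\xi_i}$, where $\xi_2,\dots,\xi_k$ are independent and uniform on $[0,\Lambda]$. Call $i$ *low* if $\Lambda/2\le\xi_i\le\Lambda-\eta$. This event has probability at least $1/2-1/32$.

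For one weight vector $\pi$, write $r=\pi y$ and $M_{-i}=\max_{l\ne i}r_l$. Call $i$ *exposed* in this fit if

$$r_i>0\quad\text{and}\quad e^{-\gamma}M_{-i}\le r_i\le e^{\gamma}M_{-i}.$$

Condition on all coordinates except $\xi_i$. Exposure is impossible unless $\pi_i$ and $M_{-i}$ are positive. In that case it means $|\xi_i-v|\le\gamma$, where $v=\log(\pi_i/M_{-i})$. Also, $r_i$ is the unique largest coordinate exactly when $\xi_i<v$.

If $i$ can be both low and exposed, then $v\ge\Lambda/2-\gamma\ge\Lambda/4$. The conditional probability that $r_i$ is the unique largest coordinate is then at least $1/4$. The conditional probability of exposure is at most $2\gamma/\Lambda=1/(16\mu)$. It follows that

$$\Pr(i\text{ is low and exposed})\le\frac1{4\mu}\Pr(r_i\text{ is the unique largest coordinate}).$$

The events on the right are disjoint in $i$. Hence the expected number of low classes exposed in at least one of the $m$ fits is at most $m/(4\mu)\le n/4$. Call a class *hidden* if it is low and never exposed. The expected number of hidden classes is at least $n/5$.

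We claim that multiplying $y_i$ by $e^{-\eta}$, for any collection of hidden classes, changes none of the sets $\mathcal M$. Fix a weight vector. If some hidden $i$ has $r_i>e^\gamma M_{-i}$, then (4) shows that the point mass at $i$ is the only minimizer, both before and after the change. Otherwise every hidden class has $r_i<\tau\max_lr_l$. No minimizer retains any of them, and Theorem 1(d) proves the claim.

Now fix all coordinates except $\xi_i$. Whenever $i$ is hidden at $\xi_i=\xi$, the estimate $\hat y_i$ is the same at $\xi$ and at $\xi+\eta\le\Lambda$. The two absolute errors therefore sum to at least $e^{-\xi}-e^{-\xi-\eta}\ge\eta e^{-\Lambda}$. Integration gives

$$2E|\hat y_i-y_i|\ge\eta e^{-\Lambda}\Pr(i\text{ is hidden}).$$

Summing over $i$ and using (6) yields $E\,\mathrm{TV}\ge\eta e^{-\Lambda}/80$.

For the last assertion, take a realization with at least $n/5$ hidden classes and lower all of them. The fits do not change, whereas by (7) $p_1$ changes by at least $\eta e^{-\Lambda}/20$. At one of the two vectors the error is at least half of this. ∎

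**Lemma 2.** *Let $1\le m\le n/8$ and $\delta=\min\{1/2,\ \tau n/(8m)\}$. There is a distribution on $\Delta^\circ$ under which every scheme with $m$ fits has mean error at least $\delta/128$. The same bound holds for its worst-case error in $p_1$.*

*Proof.* Let $y_2,\dots,y_k$ be independent, taking the values $1,\delta,\delta/2$ with probabilities $1/2,1/4,1/4$. Call $i$ *light* if $y_i\ne1$. For each weight vector, fix an ordering of $2,\dots,k$ by non-increasing weight.

Suppose a minimizer retains a light class $i$ that is preceded by $N$ non-light classes. Then $\pi_i>0$, and each of those classes has $r_l\ge\pi_i>r_i$. All of them are retained, by Theorem 1(b). Part (c) then gives $\delta\pi_i\ge r_i\ge\tau N\pi_i$, so $N\le\delta/\tau$.

The expected number of light classes preceded by at most $\delta/\tau$ non-light classes is at most $\lfloor\delta/\tau\rfloor+1$. Indeed, this is the mean number of heads before tail number $\lfloor\delta/\tau\rfloor+1$ in fair coin tossing. Over the $m$ orderings, the total is at most $m\delta/\tau+m\le n/4$.

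Call a light class *hidden* if, in every ordering, more than $\delta/\tau$ non-light classes precede it. The expected number of hidden classes is at least $n/4$. Being hidden depends only on which classes are light, and hidden classes are never retained. By Theorem 1(d), the sets $\mathcal M$ do not depend on whether the hidden classes have the value $\delta$ or $\delta/2$. Therefore

$$E|\hat y_i-y_i|\ge(\delta/4)\Pr(i\text{ is hidden}),$$

and (6) gives $E\,\mathrm{TV}\ge\delta/128$.

Finally, take a pattern with at least $n/4$ hidden classes and lower all of them from $\delta$ to $\delta/2$. The fits do not change, and by (7) $p_1$ changes by at least $\delta/32$. ∎

**Proof of Theorem 2(b,c).** Suppose that the conclusion of (b), or of (c), fails for some $m$. We show that $m\ge c\Psi$. Clearly $m\ge1$, since a constant estimate cannot be accurate near two different vertices of $\Delta$. The lower bounds in Lemmas 1 and 2 must be at most $\varepsilon$ whenever they apply.

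Since $\varepsilon<1/256$, Lemma 2 gives

$$m\ge\min\Big\{\frac n8,\ \frac{\tau n}{1024\,\varepsilon}\Big\}.$$

Together with $m\ge1$ and $n\ge k/2$, this proves the assertion when $\varepsilon>\tau$.

When $\varepsilon\le\tau$, the same inequality gives $m\ge n/1024$, so $\mu\le1024\,m/n$. Lemma 1 gives

$$1/\varepsilon\le C\mu e^{32\mu w}.$$

If $\mu w\le1$, then $F\le1/\varepsilon\le C\mu$, using $\log(2+u)\le1+u$. If $\mu w>1$, then

$$2+w/\varepsilon\le2+C\mu w\,e^{32\mu w}\le e^{C\mu w},$$

and again $F\le C\mu$. Thus $m\ge cnF\ge c\Psi$. ∎

**Proof of Theorem 3.** Put $n=k-1$ and $m'=\max(m,n)$. The hyperplanes divide the simplex into at most $\sum_{j\le n}\binom mj\le(em'/n)^n$ full-dimensional cells. The estimate $\hat p$ is constant on each cell, so the cell lies in $\hat p+\varepsilon(\Delta-\Delta)$. This set has volume $\binom{2n}{n}\varepsilon^n\operatorname{vol}(\Delta)\le(4\varepsilon)^n\operatorname{vol}(\Delta)$ (Rogers & Shephard, 1957). Hence $4e\varepsilon m'\ge n$. Since $4e\varepsilon<1$, we must have $m'=m$, which proves the first bound.

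For a one-versus-rest scheme, let $K=\lfloor\log_2(k/2)\rfloor$. The intervals $(1/(4s),1/(2s))$, for $s=2,4,\dots,2^K$, are disjoint, so one of them contains at most $m/K$ thresholds. At least $k/2\ge s$ classes have at most $2m/(kK)$ thresholds in that interval. Choose $s$ of these classes. Each has a threshold-free open subinterval of length

$$\ell=\big[4s\{1+2m/(kK)\}\big]^{-1}.$$

Place half of the chosen probabilities $\ell/4$ above the midpoints of their subintervals and half $\ell/4$ below. Spread the remaining mass equally over the other classes. Reversing the displacements preserves the total mass and every observed sign, and moves $p$ by $s\ell/4$ in total variation. Thus $s\ell/4\le2\varepsilon$, which gives $m\ge kK/(128\varepsilon)$.

For a pairwise scheme, fix classes $i,l$ and give all other classes the same sufficiently small probability. As $p_i/(p_i+p_l)$ ranges over $[1/4,3/4]$, only the signs for this pair can change. Letting the small probability tend to zero shows that the thresholds for the pair must divide this interval into pieces of length at most $2\varepsilon$. Each of the $\binom k2$ pairs therefore needs at least $1/(4\varepsilon)-1$ thresholds. ∎

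**Proof of Corollary 1.** For each weight, the conditional excess risk is nonnegative and tends to zero in mean. Every subsequence therefore has a further subsequence along which all these excess risks tend to zero almost surely.

The function $C_r$ is continuous on the compact set $\Delta$. Along this subsequence, the distance from each estimated fit to $\mathcal M\{\pi p(X)\}$ thus tends to zero. By Theorem 1(a), that set is finite, and the coordinates of its members are either zero or greater than $e^{-t}$. After thresholding, each estimated fit eventually has the same support as its nearest minimizer.

For fixed supports, the formulas of Section 5 are continuous in the positive coordinates near every tuple of minimizers. Theorem 2(a) then gives $\limsup\mathrm{TV}\le\varepsilon$ almost surely along the subsequence. Since $\mathrm{TV}\le1$, Fatou's lemma completes the proof. ∎
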